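# Boundary stabilization of Fisher's equation and the capacity of the control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest ball of initial data that can be stabilized for Fisher's equation in a smooth bounded domain of $\mathbb R^d$, $d\ge2$, when zero is linearly unstable and the Dirichlet control acts on a measurable set $\Gamma$. Whatever the size of the controls, the radius of this ball is at most a constant times a capacity of $\Gamma$. A weighted version of the finite dimensional feedback used by Liu, Hu and Munteanu attains this order. It does so for every $\Gamma$ when all modes but the first are stable, and at any level of instability under a uniform nondegeneracy condition. For $d=3$ we find the exact leading constant as the capacity tends to zero, provided that the higher modes are stable or satisfy a uniform sign condition on $\Gamma$.

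## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary $\Sigma$, and let $\Gamma\subset\Sigma$ have positive surface measure. This paper concerns the controlled Fisher equation

$$
\begin{cases}
u_t-\Delta u-\alpha u+\beta u^2=0&\text{in }\Omega\times(0,\infty),\\
u=U\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\Sigma\setminus\Gamma,\\
u(\cdot,0)=u_0 .
\end{cases}\tag{1.1}
$$

Here $\beta>0$, and $\alpha$ exceeds the first Dirichlet eigenvalue of $-\Delta$, so that zero is unstable. We ask for the radius $\delta(\Gamma)$ of the largest ball of initial data that can be driven to zero.

Boundary stabilization by spectral decomposition goes back to Triggiani [4]. Barbu [3] found an explicit feedback, and Munteanu [2] removed its linear independence hypothesis. Liu, Hu and Munteanu [1] proved that the latter feedback locally stabilizes Fisher's equation on an interval at any level of instability, and stated that the method works in all dimensions. These results do not say how the radius depends on $\Gamma$. Later work in one dimension estimates the region of attraction in terms of the decay rate [5] or a saturation level [6], or obtains global results for dissipative nonlinearities [7]. Shrinking control sets were studied for the linear heat equation in [9], and it is known that large data can blow up under every control [8]. We know of no earlier estimate of $\delta(\Gamma)$ in terms of the geometry of $\Gamma$.

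The closest results concern stationary equations. For positive solutions of $\Delta u=u^2$, boundary points are removable when $d\ge3$ [10]. The removable sets and the size of maximal solutions are governed by a capacity [11, 12, 13]. The same capacity governs the solvability of $-\Delta u=u^2$ with boundary data [14, 15], and a logarithmic profile appears at isolated boundary singularities in the critical case [16]. We take from these works the capacity and the type of inequality in Lemma 5.1. Our blow-up argument combines Kaplan's method [17] with capacitary test functions, as in [18, 13].

In Section 2 we insert a weight on $\Gamma$ into the feedback of [1, 2] and prove a linear estimate that is uniform in $\Gamma$. In Section 3 we show that

$$\delta(\Gamma)\le C\beta^{-1}\operatorname{Cap}(\Gamma),$$

and that the weighted feedback attains this order under a nondegeneracy condition. For $d=3$, under a sign condition, we obtain the asymptotic formula

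$$\delta(\Gamma)\sim\frac{8\pi}{\beta|\lambda_1|}\operatorname{Cap}_*(\Gamma)\qquad\text{as }\operatorname{Cap}(\Gamma)\to0 .\tag{1.2}$$

Here the radius is measured in $L^2$, $|\lambda_1|$ is the growth rate of the first mode, and $\operatorname{Cap}_*$ is a weighted logarithmic capacity. Both conditions hold automatically if all other modes are stable. Section 4 gives examples. For instance, with a boundary disc of radius $r$, no controller achieves more than $C/\log(1/r)$ when $d=3$, or $Cr^{d-3}$ when $d\ge4$, although the linearized equation is globally stabilizable. The potential estimates are proved in the Appendix.

## 2 Stabilization of the linear equation

Let $\mathcal A=-\Delta-\alpha$ with Dirichlet conditions. Its eigenvalues are $\lambda_1<\lambda_2\le\cdots$, with $\lambda_1<0$. Let $\phi_j$ be orthonormal eigenfunctions with $\phi_1>0$, and put $b_j=-\partial_\nu\phi_j$, where $\nu$ is the outer normal. By Hopf's lemma, $\min b_1>0$. We write $\langle\cdot,\cdot\rangle$ for the $L^2(\Omega)$ product, and $G$, $P$ for the Green and Poisson operators of $-\Delta$ and for their kernels. Constants $C,c>0$ never depend on $\Gamma$ or on the weight $f$ introduced below.

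Fix a finite $p\ge\max(2,d/2)$, so that $p=2$ is allowed for $d\le4$. Put $q=3p/2$ and $\tau=d/(6p)\le1/3$. A *control* is a measurable function on $\Gamma\times(0,\infty)$ that is bounded on bounded time intervals.

For $u_0\in L^p$, problem (1.1) has a unique maximal mild solution which is continuous in $L^p$ and satisfies $t^\tau\|u(t)\|_q\to0$ as $t\to0$. It is locally bounded for positive times, and up to $t=0$ if $u_0$ is bounded. This is the standard theory of [19, 20], applied after subtracting a bounded solution of the linear equation. For $\varphi\in W^{2,d+1}(\Omega)$ vanishing on $\Sigma$,

$$\frac{d}{dt}\langle u,\varphi\rangle=\langle u,\Delta\varphi+\alpha\varphi\rangle-\int_\Gamma U\partial_\nu\varphi-\beta\langle u^2,\varphi\rangle .\tag{2.1}$$

We define $\delta(\Gamma)$ as the supremum of all $\delta$ such that every $u_0$ with $\|u_0\|_p\le\delta$ admits a control whose solution is global and tends to zero in $L^p$.

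With $D=3\operatorname{diam}\Omega$, set

$$\kappa(s)=\begin{cases}1,&d=2,\\ \log(D/s),&d=3,\\ s^{3-d},&d\ge4,\end{cases}\qquad Kf(\xi)=\int_\Gamma\kappa(|\xi-\xi'|)f(\xi')\,d\xi' .$$

A *weight* is a nonzero $f\in L^\infty(\Gamma)$, extended by zero, such that $f\ge0$ and $Kf\le1$ on $\Sigma$. Taking suprema over all weights, define

$$\operatorname{Cap}(\Gamma)=\sup\int_\Gamma f,\qquad \operatorname{Cap}_*(\Gamma)=\sup\int_\Gamma b_1f .$$

These quantities are comparable, and are bounded above independently of $\Gamma$. Given a weight, we always write

$$m=\int_\Gamma f,\qquad w=P[f].$$

We measure states in the norm

$$\|u\|_f=\inf\{A\ge0:\ |u|\le A(w+mv)\text{ for some }v\text{ with }\|v\|_p\le1\}.$$

Since $w$ is bounded, this norm is equivalent to the $L^p$ norm, though not uniformly in $f$. Since $\|w\|_1\le Cm$, we have the uniform bounds

$$\|u\|_f\le\|u\|_p/m,\qquad \|u\|_1\le Cm\|u\|_f .\tag{2.2}$$

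The *linear equation* is (1.1) with $\beta=0$. Let $y_U$ be its solution with zero initial value. For $g\ge0$, the maximum principle gives

$$e^{-t\mathcal A}w\le e^{\alpha t}w,\qquad \int_0^te^{-s\mathcal A}g\,ds\le e^{\alpha t}G[g],\qquad |y_U(t)|\le e^{\alpha t}w\ \text{ if }|U|\le f .\tag{2.3}$$

Fix a rate $\mu>0$, let $N$ be the number of $\lambda_j\le\mu$, and fix $\mu<\gamma_1<\dots<\gamma_N$. For a given $\theta>0$, our nondegeneracy condition is the following.

**(H1)** $\int_\Gamma(\partial_\nu\phi)^2f\ge\theta m$ for every normalized eigenfunction $\phi$ with eigenvalue at most $\mu$.

If $\Gamma$ is open, a constant weight satisfies (H1) for some $\theta$, by unique continuation.

Write $b=(b_j)_{j\le N}$, $a(u)=(\langle u,\phi_j\rangle)_{j\le N}$, $\Lambda=\operatorname{diag}(\lambda_j)_{j\le N}$ and $\Lambda_k=(\gamma_k-\Lambda)^{-1}$. Set

$$B_0=\frac1m\int_\Gamma bb^Tf,\qquad B_k=\Lambda_kB_0\Lambda_k,\qquad B=(B_1+\dots+B_N)^{-1}.$$

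Under (H1), $B$ exists and its eigenvalues lie in $[c,C]$ (Lemma 5.5). The feedback is

$$U(\xi,t)=-\frac{f(\xi)}m\sum_{k=1}^N Ba(u(t))\cdot\Lambda_kb(\xi).\tag{2.4}$$

For constant $f$ this is the formula of [1, 2].

**Theorem 2.1.** *Assume (H1), and fix $\mu<\mu'<\min(\gamma_1,\lambda_{N+1})$. The solutions of the linear equation with feedback (2.4) satisfy*

$$\|y(t)\|_f\le Ce^{-\mu't}\|y(0)\|_f,\qquad t\ge0,$$

*where $C$ depends only on $\Omega,\alpha,p,\mu,\mu',\gamma_1,\dots,\gamma_N$ and $\theta$.*

*Proof.* Let $\|y(0)\|_f=1$ and $a=a(y)$. Since $B_0\Lambda_k=(\gamma_k-\Lambda)B_k$, identity (2.1) gives

$$a'=-\Lambda a-\sum_kB_0\Lambda_kBa=-\sum_k\gamma_kB_kBa .\tag{2.5}$$

As in [1], the $B_k$ are positive semidefinite, so $(Ba\cdot a)'\le-2\gamma_1Ba\cdot a$. By (2.2),

$$|a(t)|\le Cme^{-\gamma_1t},\qquad |U|\le Ce^{-\gamma_1t}f .$$

For $j>N$ we integrate $\langle y,\phi_j\rangle'=-\lambda_j\langle y,\phi_j\rangle+\int Ub_j$. Thus, for every $j$,

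$$|\langle y(t),\phi_j\rangle|\le Cm\|\phi_j\|_{C^1}e^{-\mu't}.$$

The norms $\|\phi_j\|_{C^1}$ grow polynomially, so $\|e^{-\mathcal A}y(t)\|_\infty\le Cme^{-\mu't}$. For $t\ge1$, (2.3) gives $|y(t)-e^{-\mathcal A}y(t-1)|\le Ce^{-\gamma_1t}w$, and the estimate follows. For $t\le1$ it follows directly from (2.3). ∎

## 3 Stabilization of the nonlinear equation

We begin with an obstruction that applies to all controls.

**Theorem 3.1.** *Let $u_0=-s\phi_1$. In each of the following cases, the solution of (1.1) blows up before a finite time that is independent of the control.*

1. *$s\ge C\beta^{-1}\operatorname{Cap}(\Gamma)$, for a suitable $C=C(\Omega,\alpha)$.*
2. *$d=3$, $\varepsilon>0$, $\operatorname{Cap}(\Gamma)$ is sufficiently small in terms of $\Omega,\alpha,\varepsilon$, and*
$$s\ge(1+\varepsilon)\frac{8\pi}{\beta|\lambda_1|}\operatorname{Cap}_*(\Gamma).$$

The weighted feedback gives a bound in the other direction.

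**Theorem 3.2.** *Assume (H1). There are $c_*,C>0$, depending only on $\Omega,\alpha,p,\mu,\gamma_1,\dots,\gamma_N,\theta$, with the following property. If $\|u_0\|_f\le c_*/\beta$, and in particular if $\|u_0\|_p\le c_*m/\beta$, then the solution of (1.1), (2.4) is global and*

$$\|u(t)\|_f\le Ce^{-\mu t}\|u_0\|_f .$$

The same decay holds in $L^p$, with a prefactor depending on $f$. To reach the constant of Theorem 3.1(2) we use a sign condition.

**(H2)** $\int_\Gamma(\partial_\nu\phi)_+f\ge\theta m$ for every normalized eigenfunction $\phi$ with eigenvalue in $(\lambda_1,0]$.

This applies to both $\phi$ and $-\phi$, so it requires $\partial_\nu\phi$ to take both signs on $\Gamma$.

**Theorem 3.3.** *Let $d=3$, $p=2$, $0<\varepsilon<1$ and $\theta>0$. There is $m_0=m_0(\Omega,\alpha,\varepsilon,\theta)>0$ such that, for every weight satisfying (H2) and $m\le m_0$,*

$$\delta(\Gamma)\ge(1-\varepsilon)\frac{8\pi}{\beta|\lambda_1|}\int_\Gamma b_1f .$$

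The control in Theorem 3.3 is open-loop on an initial interval and is given by (2.4) afterwards.

If $\lambda_2>0$, then (H2) is vacuous, and (H1) holds for $\mu<\lambda_2$ with $\theta=\min b_1^2$. Taking suprema over weights gives the following.

**Corollary 3.4.** *Suppose $\lambda_1<0<\lambda_2$. For all $\Gamma$ of positive measure,*

$$c\operatorname{Cap}(\Gamma)\le\beta\,\delta(\Gamma)\le C\operatorname{Cap}(\Gamma).$$

*If $d=3$ and $p=2$, then (1.2) holds uniformly in $\Gamma$.*

With several unstable modes, the two conclusions remain true for families of sets whose nearly maximizing weights satisfy (H1) or (H2), respectively, with a fixed $\theta$. We do not claim that these conditions are necessary.

In all the proofs we multiply $u$ by $\beta/(8\pi)$, and so assume that **$\beta=8\pi$**. The functions $I$, $J$ and $\eta$ associated with a weight are defined in the Appendix.

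*Proof of Theorem 3.1.* Put $\mathcal L=\Delta+2\nabla\log\phi_1\cdot\nabla$. Suppose that $\zeta\in W^{2,d+1}$, $0\le\zeta\le1$, and $|\mathcal L(\zeta^2)|\le2\zeta\Theta$ for some function $\Theta$. Set

$$\varphi=\phi_1\zeta^2,\qquad X=-\langle u,\varphi\rangle,\qquad Q=\beta^{-1}\int_\Omega\phi_1\Theta^2 .$$

Then $\Delta\varphi+\alpha\varphi=|\lambda_1|\varphi+\phi_1\mathcal L(\zeta^2)$. For $0<\sigma<1$,

$$2\zeta\Theta|u|\le(1-\sigma)\beta\zeta^2u^2+\frac{\Theta^2}{(1-\sigma)\beta},\qquad X^2\le\|\varphi\|_1\langle u^2,\varphi\rangle .$$

Hence (2.1) gives

$$X'\ge|\lambda_1|X-\frac Q{1-\sigma}+\frac{\sigma\beta}{\|\varphi\|_1}X^2-\int_\Gamma b_1\zeta^2U .\tag{3.1}$$

First take $\zeta=\psi^2$, with a fixed nonzero $\psi\in C_c^\infty(\Omega;[0,1])$. We can take $\Theta$ bounded, and the boundary term vanishes. So (3.1) gives blow-up once $s$ exceeds a constant. This proves part 1 whenever the capacity is bounded below, and in particular for $d=2$, where $\operatorname{Cap}(\Gamma)=1$.

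Now let $d\ge3$ and let $\operatorname{Cap}(\Gamma)$ be small. Lemma 5.4 provides weights $f_n$ and a level $\ell$ such that $\int_\Gamma(\ell-Kf_n)_+^2\to0$. Fix a small $\sigma$ and a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\ell,\infty)$. When $d=3$ we have $\ell\ge1-\sigma$ for small capacity, and we choose $\chi$ to vanish on $[1-\sigma,\infty)$, with $|\chi'|\le1+2\sigma$. Thus $\chi$ does not depend on $\Gamma$.

Take $f=f_n$ and $\zeta=\chi(\eta)$. Then

$$\mathcal L(\zeta^2)=2\chi\chi'\mathcal L\eta+2(\chi'^2+\chi\chi'')|\nabla\eta|^2 .$$

Since $\chi\ge0$, we have $\chi'^2\le2\|\chi''\|_\infty\chi$. We may therefore take

$$\Theta=\|\chi'\|_\infty|\mathcal L\eta|+3\|\chi''\|_\infty|\nabla\eta|^2 .$$

The operator $\mathcal L$ differs from the operator $L$ of Lemma 5.2 by a bounded first order term. Hence $\Theta\le CJ$, and Lemma 5.1 gives

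$$Q\le C\operatorname{Cap}(\Gamma).\tag{3.2}$$

When $d=3$, Lemma 5.2 gives the sharper bound

$$\Theta\le(1+2\sigma)8\pi w+C(I+mJ).$$

The last term has norm at most $Cm$ in $L^2(\phi_1dx)$. Lemma 5.3 with $H(t)=t$ gives $8\pi G[w^2]\le(1+Cm)w$. Multiplying by $-\Delta\phi_1$ and integrating, we get $8\pi\int\phi_1w^2\le(1+Cm)\int b_1f$. Therefore

$$Q\le(1+2\sigma)^2\operatorname{Cap}_*(\Gamma)+C\operatorname{Cap}(\Gamma)^{3/2}.\tag{3.3}$$

In every dimension $d\ge3$ we have $1-\zeta^2\le C\eta$ and $\|\eta\|_1\le Cm$. Thus

$$X(0)\ge X_0:=s\,(1-C\operatorname{Cap}(\Gamma)).$$

Under either hypothesis of the theorem, (3.2) or (3.3) gives $|\lambda_1|X_0>\sup_nQ/(1-\sigma)$. In part 2 we choose $\sigma$ so that $(1+2\sigma)^2<(1-\sigma)(1+\varepsilon)$.

Suppose that the solution exists on $[0,T]$, where $T=\|\phi_1\|_1/(\sigma\beta X_0)$. On this interval the boundary term in (3.1) is at most $C\|U\|_\infty\int_\Gamma(\ell-Kf_n)_+^2$ in absolute value, and this tends to zero. For large $n$ we therefore have $X'>\sigma\beta X^2/\|\phi_1\|_1$ whenever $X\ge X_0$. This forces $X$ to become infinite by time $T$, a contradiction. ∎

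*Proof of Theorem 3.2.* By Theorem 2.1, we can fix $T$ so that the linear closed-loop solution $y$ starting at $u_0$ satisfies

$$\|y(T)\|_f\le\tfrac12e^{-\mu T}\|u_0\|_f .$$

Let $\mathcal X$ consist of the $u\in C([0,T];L^p)\cap C((0,T];L^q)$ with $t^\tau\|u(t)\|_q\to0$ as $t\to0$. Give it the complete norm equal to the infimum of all $A$ such that

$$|u(t)|\le A(w+mv(t)),\qquad \|v(t)\|_p\le1,\qquad\|v(t)\|_q\le t^{-\tau}.$$

The bound on $U$ in the proof of Theorem 2.1, together with (2.3) and heat smoothing, gives $\|y\|_{\mathcal X}\le C\|u_0\|_f$.

Let $\mathcal Q(u_1,u_2)$ solve the linear closed-loop equation with zero initial value and source $-\beta u_1u_2$. If $u_1$ and $u_2$ have norm less than one, then

$$|u_1u_2|\le2w^2+m^2g(t),\qquad\|g(t)\|_{q/2}\le2t^{-2\tau}.$$

There are three contributions to $\mathcal Q(u_1,u_2)$.

- By Lemma 5.1, $\int_0^T|\langle u_1u_2,\phi_j\rangle|\,dt\le Cm$ for $j\le N$. Equation (2.5) with this source gives $|a|\le Cm$, so $|U|\le Cf$. The boundary contribution is at most $Cw$.
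- By (2.3) and Lemma 5.1, the term $w^2$ contributes at most $CG[w^2]\le Cw$.
- For $t\le T$, the semigroup maps $L^{q/2}$ to $L^p$ with norm $Ct^{-\tau}$, and to $L^q$ with norm $Ct^{-2\tau}$. The contribution of $m^2g$ thus has norm at most $Cm^2t^{1-3\tau}$ in $L^p$ and $Cm^2t^{1-4\tau}$ in $L^q$.

Since $\tau\le1/3$ and $m\le C$, the bilinear map $\mathcal Q$ is bounded on $\mathcal X$, uniformly in $f$. For small $\|u_0\|_f$, the contraction principle solves $u=y+\mathcal Q(u,u)$ with $\|u\|_{\mathcal X}\le C\|u_0\|_f$. Moreover,

$$\|u(T)\|_f\le\tfrac12e^{-\mu T}\|u_0\|_f+C\|u_0\|_f^2\le e^{-\mu T}\|u_0\|_f .$$

Iteration completes the proof. ∎

At the threshold of Theorem 3.3, the quadratic term has an effect of the same order as the control. The next lemma accounts for it: the control $cf/(1-cKf)$ acts on Fisher's equation, to leading order, as $cf$ acts on the linear equation. The only restriction on the amplitude is $c<1$.

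**Lemma 3.5.** *Let $d=3$, $p=2$ and $\beta=8\pi$. Fix $A>0$, $T>1$, and finitely many $c_i\in C_c^1((0,T-1))$ with disjoint supports and $\max c_i<1$. Let $f$ be a weight, let $0\le f_i\le f$, and let $\|u_0\|_2\le Am$. Let $u$ solve (1.1) and $y$ the linear equation, both starting at $u_0$, with respective controls*

$$U=\sum_i\frac{c_i(t)f_i}{1-c_i(t)Kf_i},\qquad V=\sum_ic_i(t)f_i .$$

*For small $m$, the solution $u$ exists on $[0,T]$ and $\|u(T)-y(T)\|_f\le Cm$. The smallness threshold and $C$ depend only on $\Omega,\alpha,A,T$ and the $c_i$.*

*Proof. Step 1: an approximate solution.* Let $w_i\le w$ and $\eta_i\le\eta\le1+Cm$ be associated with $f_i$. Put

$$W=\sum_i\frac{c_iw_i}{1-c_i\eta_i},\qquad \widetilde W=P[U]-\beta G[W^2].$$

At most one term of the sum is nonzero at any time. The function $H(s)=c_i/(1-c_is)$ satisfies $H'=H^2$. Lemmas 5.3 and 5.1 therefore give

$$|\widetilde W-W|\le Cmw,\qquad|\widetilde W|+|\widetilde W_t|\le Cw .\tag{3.4}$$

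The difference $v=u-\widetilde W$ vanishes on $\Sigma$ and satisfies

$$v_t-\Delta v=(\alpha-2\beta\widetilde W-\beta v)v+g,\qquad g=\alpha\widetilde W-\widetilde W_t+\beta(W^2-\widetilde W^2).$$

All the $c_i$ vanish on some interval $[0,t_0]$ with $t_0>0$. The small data theory for the uncontrolled equation gives

$$\|u(t_0)\|_\infty\le Cm,\qquad\|u(t_0)-y(t_0)\|_2\le Cm^2 .\tag{3.5}$$

Fix $M\ge1$, independent of $f$, such that

$$\|v(t_0)\|_\infty\le Mm,\qquad|g|\le M(w+mw^2),\qquad2\beta|\widetilde W|\le(M-1)w .$$

*Step 2: a barrier.* Let $Y_0=e^{M(2-\eta)}w$, so that $w\le Y_0\le Cw$ for small $m$. Lemma 5.3, applied with $H(s)=-e^{M(2-s)}/M<0$, gives

$$G[wY_0]\le\frac{Y_0}{8\pi M}+Cmw\le\frac{Y_0}{4M}.$$

Set $Y=G[2MwY_0+2w/m]$. Since $G[w]\le Cm$, we have $0\le Y\le Y_0/2+C$. Hence, for small $m$,

$$-\Delta Y\ge Mw(1+Y)+w^2+w/m .$$

Let $\bar v=Mme^{(\alpha+1)t}(1+Y)$. For small $m$ we have $\beta\bar v\le1+w$ on $[t_0,T]$, and so

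$$\bar v_t-\Delta\bar v\ge(\alpha+1+Mw)\bar v+M(w+mw^2)\ge(\alpha+2\beta|\widetilde W|+\beta\bar v)\bar v+|g| .$$

By comparison, $|v|\le\bar v$. In particular $u$ exists up to time $T$. With (3.4), we obtain

$$|u^2-W^2|\le C(mw^2+mw+m^2)\qquad\text{on }[t_0,T].\tag{3.6}$$

*Step 3: comparison with $y$.* On $[t_0,T]$ write $u-y=z_1+z_2$. Here $z_1$ solves the linear equation with initial value $u(t_0)-y(t_0)$, zero boundary values and source $-\beta(u^2-W^2)$. By (2.3), (3.5), (3.6) and Lemma 5.1, $\|z_1(T)\|_f\le Cm$.

The function $z_2$ has zero initial value, boundary values $U-V$ and source $-\beta W^2$. With $Z=\widetilde W-P[V]$, it satisfies

$$\langle z_2,\phi_j\rangle'=-\lambda_j\langle z_2,\phi_j\rangle+(\lambda_j+\alpha)\langle Z,\phi_j\rangle .$$

By (3.4), $|Z|\le C(\eta+m)w$. Lemma 5.2 then gives $|\langle Z,\phi_j\rangle|\le Cm^2\|\phi_j\|_{C^1}$. Since $Z=0$ on $[T-1,T]$,

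$$\|z_2(T)\|_2\le Cm^2\sum_je^{-\lambda_j}(\lambda_j+\alpha)\|\phi_j\|_{C^1}\le Cm^2 .$$

The conclusion follows from (2.2). ∎

*Proof of Theorem 3.3.* Suppose that the assertion fails along a sequence of sets and weights with $m\to0$. Passing to a subsequence, the probability measures $f\,d\xi/m$ converge weakly to a measure $\omega$ on $\Sigma$. By (H2), the normal derivative of each eigenfunction with eigenvalue in $(\lambda_1,0]$ takes both signs on $\operatorname{supp}\omega$.

Choose $\mu>0$ below the first positive eigenvalue. By the Cauchy–Schwarz inequality, (H1) holds with constant $\min(\theta^2,\min b_1^2)$. We construct stabilizing controls for all sufficiently late terms of the sequence.

*Step 1: a cone.* We claim that $e_1=(1,0,\dots,0)$ is interior to the convex cone in $\mathbb R^N$ generated by

$$e^{t\Lambda}b(\xi),\qquad t>0,\quad\xi\in\operatorname{supp}\omega .$$

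Otherwise there is $z\ne0$ with $z_1\le0$ and $\sum_jz_je^{\lambda_jt}b_j(\xi)\ge0$ for all these $t,\xi$. Let $\lambda$ be the largest $\lambda_j$ with $z_j\ne0$. Letting $t\to\infty$ gives $\sum_{\lambda_j=\lambda}z_jb_j\ge0$ on $\operatorname{supp}\omega$. This forces $\lambda=\lambda_1$ and $z_1>0$, a contradiction.

Consequently, finitely many positive multiples of the generators have a convex hull containing a ball of some radius $2r$ about $e_1$. For all late terms of the sequence, we can approximate them within $r$ by

$$E_i=\Big(\int k_i(t)e^{t\Lambda}dt\Big)\frac1m\int h_i\,b\,f,\qquad1\le i\le n .$$

Here the $k_i\in C_c^1((0,\infty))$ are fixed nonnegative bumps with disjoint supports, and the $h_i\in C(\Sigma;[0,1])$ are fixed bumps near the relevant points. The convex hull of the $E_i$ contains the ball of radius $r$ about $e_1$.

*Step 2: making the first mode positive.* Let $\|u_0\|_2\le(1-\varepsilon)|\lambda_1|^{-1}\int b_1f$. Fix $c_0\in C_c^1((0,\infty))$ with

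$$0\le c_0<1,\qquad\int c_0(t)e^{\lambda_1t}dt\ge\frac{1-\varepsilon/2}{|\lambda_1|}.$$

Apply the control $c_0f_0$, with $f_0=f$, to the linear equation, and write $a=a(y)$. Since $(e^{t\Lambda}a)'=c_0e^{t\Lambda}\int bf$, after the support of $c_0$ we have

$$e^{\lambda_1t}a_1\ge cm,\qquad|e^{t\Lambda}a|\le Cm .$$

The first mode grows strictly faster than the others. So there are a later time $T_1$ and a constant $S$, independent of $f$ and $u_0$, such that

$$0<a_1(T_1)\le Sm,\qquad|a(T_1)/a_1(T_1)-e_1|<r .$$

*Step 3: cancelling the unstable modes.* Write $a(T_1)=a_1(T_1)\sum_i\vartheta_iE_i$ with $0\le\vartheta_i\le1$. For $1\le i\le n$ set

$$c_i(t)=-Sk_i(t-T_1),\qquad f_i=\frac{a_1(T_1)\vartheta_i}{Sm}h_if .$$

Then $c_i\le0$ and $0\le f_i\le f$. With $V=\sum_{i=0}^nc_if_i$, we have $a(y)=0$ after the last support. At that time the other modes are bounded by $Cm\|\phi_j\|_{C^1}$, and afterwards they decay at the rates $\lambda_j>0$. We can therefore fix $T$, independently of $f$ and $u_0$, so that the supports lie in $(0,T-1)$ and $\|y(T)\|_2\le c_*m/(2\beta)$.

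Lemma 3.5 now supplies a control for (1.1) such that

$$\|u(T)\|_f\le c_*/(2\beta)+Cm\le c_*/\beta .$$

From time $T$ on, the feedback (2.4) drives $u$ to zero by Theorem 3.2. This contradicts the choice of the sequence. ∎

## 4 Examples

**Small discs.** Fix distinct points $x_1,\dots,x_n\in\Sigma$, and let $\Gamma_r$ be the set of boundary points within distance $r$ of one of them. Evaluating $Kf$ at $x_i$ shows that a weight has mass at most $1/\kappa(r)$ on each disc. Conversely, direct integration shows that a suitable constant weight has mass at least $c/\kappa(r)$ on each disc. When $d=3$, this mass can be taken to be $(1+o(1))/\log(1/r)$.

Suppose that no eigenfunction with eigenvalue at most $0$ has normal derivative vanishing at all the $x_i$. Such points exist for every $\Omega$ and $\alpha$, because the eigenspaces are finite dimensional and no eigenfunction has identically zero normal derivative. For small $\mu$, the constant weights then satisfy (H1) uniformly as $r\to0$. Theorems 3.1 and 3.2 give

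$$\beta\,\delta(\Gamma_r)\asymp\begin{cases}1,&d=2,\\1/\log(1/r),&d=3,\\r^{d-3},&d\ge4.\end{cases}$$

Thus on these sets the unweighted feedback of [1, 2] has a radius within a constant factor of the best possible one.

Now let $d=3$ and $p=2$. Suppose that the normal derivative of every eigenfunction with eigenvalue in $(\lambda_1,0]$ takes both signs on $\{x_1,\dots,x_n\}$. Theorems 3.1 and 3.3 give

$$\delta(\Gamma_r)\sim\frac{8\pi\sum_i|\partial_\nu\phi_1(x_i)|}{\beta|\lambda_1|\log(1/r)} .$$

For instance, take the unit ball and $\alpha=30$, the value used in the simulations of [1]. There are four unstable modes and no neutral one. The first has $\lambda_1=\pi^2-30$ and $b_1=\sqrt{\pi/2}$. The normal derivatives of the other three span the linear functions on the sphere. Four discs at the vertices of a regular tetrahedron therefore satisfy the sign condition, and

$$\delta(\Gamma_r)\sim\frac{32\pi\sqrt{\pi/2}}{\beta(30-\pi^2)\log(1/r)} .$$

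**Thin strips.** Let $d=3$ and $\lambda_2>0$, and let $\Gamma_r$ be the $r$-neighbourhood in $\Sigma$ of a fixed smooth arc. The logarithm is integrable along the arc, so a small multiple of $1/r$ is a weight. Its mass is bounded below. Hence $\delta(\Gamma_r)\ge c/\beta$, although the area of $\Gamma_r$ tends to zero.

**The restriction on $p$.** The usual scaling argument shows why $p\ge d/2$ is needed. In (3.1), take $\zeta=\psi((x-x_0)/r)^2$, where $\psi$ is a fixed bump and $x_0\in\Omega$. Then $Q\le Cr^{d-4}$ and $\|\varphi\|_1\le Cr^d$. For a large fixed $A$, the datum $-Ar^{-2}\zeta$ blows up under every control. Its $L^p$ norm is of order $r^{d/p-2}$. Together with Theorem 3.2, this shows that local stabilization in $L^2$ from an open set $\Gamma$ is possible exactly when $d\le4$.

## 5 Appendix

Let $\rho(x)$ and $x^*$ denote the distance to $\Sigma$ and the nearest boundary point in a collar of $\Sigma$. Extend them smoothly to $\overline\Omega$, with $0<\rho\le\operatorname{diam}\Omega$ in $\Omega$ and with $x^*$ in the convex hull of $\overline\Omega$. The quotient $\phi_1/\rho$ is smooth and positive on $\overline\Omega$.

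We use the classical bounds (see [15, Section 3] and [21])

$$P(x,\xi)\asymp\frac{\rho(x)}{|x-\xi|^d},\qquad G(x,z)\le C\,\frac{\rho(x)\min(\rho(z),|x-z|)}{|x-z|^d},$$

and, for $d=3$,

$$G(x,z)\le C\bar G(x,z),\qquad\bar G(x,z)=\frac{\rho(x)\rho(z)}{|x-z|\,(|x-z|+\rho(z))^2}.$$

For a weight $f$, put $J_a(x)=\int|x-\xi|^{-a}f(\xi)\,d\xi$, $J=J_{d-1}$ and $I=J_1$. Note that $w\le CJ$.

**Lemma 5.1.** *We have $G[J^2]\le Cw$ and $\int_\Omega\rho J^2\le Cm$. If $d=3$, then also*

$$G[w]\le Cm,\qquad\int_\Omega\frac{\bar G(x,z)}{|x-z|}w(z)I(z)\,dz\le Cm\,w(x).$$

*Proof.* Let $\xi,\xi'\in\Sigma$, $s=|x-\xi|$ and $e=|\xi-\xi'|$. We integrate $G(x,z)|z-\xi|^{1-d}|z-\xi'|^{1-d}$ over the region $|z-\xi|\le|z-\xi'|$. There $|z-\xi'|\ge(|z-\xi|+e)/3$. The parts $|z-x|\le s/2$ and $|z-x|>s/2$ contribute at most

$$C\rho(x)s^{2-d}(s+e)^{1-d}\qquad\text{and}\qquad C\rho(x)s^{-d}\int_0^Dt(t+e)^{1-d}dt,$$

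respectively. Both are at most $CP(x,\xi)\kappa(e)$. The other region is symmetric. Integrating against $f(\xi)f(\xi')$ and using $Kf\le1$ gives $G[J^2]\le Cw$. Pairing with $\phi_1$ gives the second bound.

For $d=3$ and $a\in\{0,1\}$, we claim that

$$\int_\Omega\frac{\bar G(x,z)\rho(z)}{|x-z|^a|z-\xi|^{3+a}}\,dz\le C\rho(x)s^{-1-2a}.$$

On $|z-x|\le s/2$, use $\rho(z)\bar G\le\rho(x)/|x-z|$ and $|z-\xi|\ge s/2$. On the complement, $|x-z|\ge(s+|z-\xi|)/5$, so the integral is at most $C\rho(x)\int_0^\infty t^{1-a}(s+t)^{-3-a}dt$. This proves the claim. The case $a=0$ gives $G[w]\le Cm$. The case $a=1$ gives the last bound, because $wI\le C\rho J_3J_1\le Cm\rho J_4$ by Hölder's inequality. ∎

For $d\ge3$ we extend $Kf$ to $\Omega$ as follows. Let $R=(|x^*-\xi|^2+\rho(x)^2)^{1/2}$, which is comparable to $|x-\xi|$, and put

$$\eta(x)=\int E(x,\xi)f(\xi)\,d\xi,\qquad E=\begin{cases}\log\dfrac D{R+\rho}+\dfrac\rho R,&d=3,\\[2mm]R^{3-d},&d\ge4.\end{cases}$$

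The kernel $E$ is nonnegative. Write $L=\Delta+2\rho^{-1}\nabla\rho\cdot\nabla$.

**Lemma 5.2.** *For $d\ge3$, the function $\eta$ belongs to $W^{2,d+1}(\Omega)$ and equals $Kf$ on $\Sigma$. Moreover,*

$$\|\eta\|_1\le Cm,\qquad|L\eta|+|\nabla\eta|+|\nabla\eta|^2\le CJ .$$

*If $d=3$, then $\eta\le1+Cm$ and*

$$|L\eta+8\pi w|+|\nabla\eta|\le CI,\qquad|\nabla\eta|^2\le CmJ,\qquad\int_\Omega(I^2+\rho\eta w)\le Cm^2 .$$

*Proof.* We have $|\nabla E|\le CR^{2-d}$ and $|\nabla^2E|\le CR^{1-d}$. Since $f$ is bounded, $J$ grows at most logarithmically at $\Sigma$, which gives the regularity. The trace and the $L^1$ bound follow from the formula for $E$.

In the collar, $\nabla\rho\cdot\nabla R=\rho/R$, because $x^*$ is constant along normals. For $d\ge4$ this gives $|LE|\le CR^{1-d}$. In all cases, the Cauchy–Schwarz inequality gives $|\nabla\eta|^2\le CJ_{d-3}J$. If $\xi_0$ is a boundary point nearest to $x$, then $|\xi_0-\xi|\le2|x-\xi|$. Using $Kf(\xi_0)\le1$, we get $J_{d-3}\le C$ for $d\ge4$, and $\eta\le1+Cm$ for $d=3$. In the latter case $J_{d-3}=m$.

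Let $d=3$. In a flat half-space, $h=-\log(R+\rho)$ is harmonic, $h_\rho=-1/R$, and $E=\log D+h-\rho h_\rho$. Hence

$$LE=-4h_{\rho\rho}=-4\rho/R^3 .$$

In the curved collar, regard $E$ as a function of $\rho$ and $\sigma=|x^*-\xi|^2$. We have

$$|\nabla\sigma|^2=4\sigma+O(R^3),\quad\Delta\sigma=4+O(R),\quad\nabla\sigma\cdot\nabla\rho=0,\quad\Delta\rho=O(1).$$

Also $E_\sigma=O(R^{-2})$, $E_{\sigma\sigma}=O(R^{-4})$ and $E_\rho=O(R^{-1})$. Therefore $LE=-4\rho/R^3+O(1/R)$.

On the other hand,

$$P(x,\xi)=\frac{(\xi-x)\cdot\nu(\xi)}{2\pi|x-\xi|^3}+O\Big(\frac1{|x-\xi|}\Big)=\frac{\rho}{2\pi R^3}+O(1/R).$$

For the first equality, the explicit term is harmonic with boundary trace $\delta_\xi+O(|\cdot-\xi|^{-1})$, and $|x-\xi|^{-1}$ is a harmonic majorant for the error. The second follows from $(\xi-x)\cdot\nu(\xi)=\rho+O(R^2)$ and $|x-\xi|=R+O(R^2)$.

This proves $|L\eta+8\pi w|\le CI$. Outside the collar all the kernels are bounded, so the estimates hold there too. The last assertion follows from $\eta+\rho w\le CI$ and $\|I\|_2\le Cm$. ∎

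**Lemma 5.3.** *Let $d=3$, and let $H$ be of class $C^2$ on a compact interval containing the range of $\eta$. Then*

$$\big|8\pi G[H'(\eta)w^2]+H(\eta)w-P[H(Kf)f]\big|\le C\|H\|_{C^2}\,mw .$$

*Proof.* Fix $x\in\Omega$ and write $g(z)=G(x,z)$. With $s=|x-z|$, we first show that

$$\rho(z)\,|\nabla(g/\rho)(z)|\le C\bar G(x,z)/s .\tag{5.1}$$

If $\rho(z)\ge cs$, this follows from the interior gradient estimate for positive harmonic functions. Suppose that $\rho(z)<cs$, with $c$ small. Within distance $s/2$ of $z$ we have $g\le C\rho(x)s^{-2}$. Boundary Schauder estimates give $|\nabla^kg|\le C\rho(x)s^{-2-k}$ for $k\le2$ within distance $s/4$. The quotient $g/\rho$ is the mean of the inward normal derivative of $g$ on the segment from $z^*$ to $z$. Thus $|\nabla(g/\rho)|\le C\rho(x)s^{-4}$, which proves (5.1).

The function $\Psi=gH(\eta)$ vanishes on $\Sigma$, is of class $W^{2,d+1}$ near $\Sigma$, and satisfies

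$$\Delta\Psi=-H(\eta(x))\delta_x+g\big(H'(\eta)L\eta+H''(\eta)|\nabla\eta|^2\big)+2H'(\eta)\rho\,\nabla(g/\rho)\cdot\nabla\eta .$$

Green's formula gives

$$\int_\Omega w\Delta\Psi=\int_\Sigma f\partial_\nu\Psi=-P[H(Kf)f](x).$$

Insert $L\eta=-8\pi w+O(I)$. By (5.1) and Lemma 5.2, the expression to be estimated is at most

$$C\|H\|_{C^2}\Big(\int_\Omega\frac{\bar G(x,z)}{|x-z|}wI\,dz+mG[wJ](x)\Big).$$

Lemma 5.1 completes the proof. ∎

**Lemma 5.4.** *Let $\ell=(1+2\operatorname{Cap}(\Gamma))^{-1}$ if $d=3$, and $\ell=2^{3-d}$ if $d\ge4$. There are weights $f_n$ such that $\int_\Gamma(\ell-Kf_n)_+^2\to0$.*

*Proof.* The operator $K$ is compact on $L^2(\Gamma)$ and has a positive kernel. Hence the functional $\int_\Gamma(gKg+g^2/n-2g)$ has a minimizer $g_n$ among nonnegative $g\in L^2(\Gamma)$. Its Euler equation is

$$g_n=n(1-Kg_n)_+\quad\text{a.e. on }\Gamma .$$

So $g_n$ is bounded and nonzero, $Kg_n$ is continuous, and $Kg_n\le1$ on $\operatorname{supp}g_n$. In particular $\int g_n\le1/\kappa(\operatorname{diam}\Omega)$, and

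$$\int_\Gamma(1-Kg_n)_+^2\le\frac1n\int g_n\to0 .$$

Given $\xi\in\Sigma$, let $\xi_0$ be a nearest point of $\operatorname{supp}g_n$. Then $|\xi_0-\xi'|\le2|\xi-\xi'|$ for all $\xi'$ in the support. For $d\ge4$ this gives $Kg_n\le2^{d-3}$. For $d=3$ it gives $Kg_n\le1+\int g_n\le2$. Then $g_n/2$ is a weight, so $\int g_n\le2\operatorname{Cap}(\Gamma)$. In both cases $Kg_n\le1/\ell$, and we take $f_n=\ell g_n$. ∎

**Lemma 5.5.** *Under (H1), the eigenvalues of $B_1+\dots+B_N$ lie in $[c\theta,C]$.*

*Proof.* The upper bound holds because $b$ is bounded. For $z\in\mathbb R^N$ and each distinct eigenvalue $\lambda\le\mu$, put $\psi_\lambda=\sum_{\lambda_j=\lambda}z_jb_j$. The Cauchy matrix $(1/(\gamma_k-\lambda))_{k,\lambda}$ has full column rank, as in [1, Lemma 5.1]. Therefore

$$\sum_kB_kz\cdot z=\frac1m\int_\Gamma\sum_k\Big(\sum_\lambda\frac{\psi_\lambda}{\gamma_k-\lambda}\Big)^2f\ge\frac cm\sum_\lambda\int_\Gamma\psi_\lambda^2f\ge c\theta|z|^2 .\qquad∎$$
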